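# Sampling per Mode in Switching Diffusions: a Proof of the Central Limit Theorem by Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "sampling per mode" algorithm estimates a rare event probability for a switching diffusion by multilevel splitting, with a prescribed number $N^j$ of particles drawn by multinomial resampling in each visited mode $j$. Krystul, Le Gland and Lezaud proved a central limit theorem (CLT) for it, using martingale arrays of random length. We give a short proof that uses only the CLT for independent and identically distributed (i.i.d.) variables. For fixed finite numbers of levels and modes and a bounded test function, a quantile coupling writes the error as a finite sum of independent, centred i.i.d. averages, plus a remainder of order $(\min_j N^j)^{-3/4}$ in $L^2$. The CLT follows when the proportions of particles given to the modes have positive limits. No extinction estimate is needed, and modes of probability zero are allowed.

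**Keywords:** rare event simulation, switching diffusion, multilevel splitting, quantile coupling, central limit theorem.

## 1 Introduction

A direct simulation seldom observes an event of very small probability. Multilevel splitting places intermediate levels on the way to the event, discards the trajectories that miss the next level and duplicates those that reach it. The resulting population is a particle approximation of a Feynman-Kac flow, whose limit theory is developed in [4, 6].

For a switching diffusion, global resampling tends to remove the particles in unlikely modes, although these modes may be the ones that lead to the event. Krystul [9] therefore proposed to resample a prescribed number of particles in each visited mode. Krystul, Le Gland and Lezaud [10] proved a law of large numbers and, as their main result, a CLT for this algorithm. Since modes can empty and fill again, the population size is random. Their proof enumerates all the particles in one sequence, shows that its length is a stopping time, transfers conditional moments through a random time change [12], and verifies the hypotheses of a martingale CLT [8]. It also draws on an exponential bound for the extinction probability [6].

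The other standard route to a particle CLT is induction on the generations [5, 7, 11]. At each step one proves that the conditional variances converge, applies a CLT for triangular arrays conditionally on the past, and joins the new fluctuation to the earlier ones through characteristic functions. Resampling within strata also appears in the weighted ensemble method. Exact variance formulas for it are given in [1], and the recent analysis [13] again uses a martingale CLT.

The proof given here needs neither a martingale CLT nor a conditional one. We replace the contribution of each particle by a nearby variable, in such a way that the replacements are *exactly independent* and their laws do not depend on the number of particles. A single orthogonality inequality is then used twice. Applied to the contributions, it gives the law of large numbers. Applied to their differences with the replacements, it shows that the replacement is negligible. The only passage to the limit is an application of the classical CLT.

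The ingredients have known sources. The telescoping sum is the usual one [6, 10]. Obtaining independent uniform variables from successive conditional distribution functions goes back to Rosenblatt [14], with atoms handled as in [15]. Approximating dependent variables by independent ones is a classical method [2]. The closest idea is that of Bickel and Freedman [3], who justify the bootstrap by coupling each resampled observation with one drawn from the true law. Our contribution is to carry out such a coupling across all the generations of the particle system, random weights included. We have not seen this done in the literature on particle methods.

Section 2 recalls the model and rewrites the algorithm with a population of constant size. Section 3 proves the law of large numbers and then the CLT, and Section 4 concludes. Numbered references to [10] are to its research report version.

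## 2 Multilevel Feynman-Kac distributions

### 2.1 Formulation

We work in the setting of [10]. The switching diffusion $Z_t=(X_t,\theta_t)$ is a strong Markov process in $\mathbb R^d\times\mathbb M$, where $\mathbb M=\{1,\dots,M\}$ and $X$ is continuous. Given closed sets $D_n\subset\dots\subset D_0\subset[0,\infty)\times\mathbb R^d$, let $T_k$ be the first time at which $(t,X_t)\in D_k$, with $0=T_0\le\dots\le T_n$. The quantity to estimate is $\mathbb P(T_n\le T)$, where $T$ is the final time.

As in [10], the excursions
$$
\mathcal Z_0=(0,Z_0),\qquad \mathcal Z_k=\big((t,Z_t),\ T_{k-1}\wedge T\le t\le T_k\wedge T\big)
$$
form a Markov chain on a space $E$, with transition kernels $\mathcal M_k$. Let $g_k^j$ be the indicator of the excursions that end in $D_k\times\{j\}$, and let $g_k=\sum_j g_k^j$. Then $g_k$ is also an indicator, and
$$
g_k(\mathcal Z_k)=1_{\{T_k\le T\}}.
$$
No other property of the diffusion will be used.

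All test functions are bounded and measurable, and $\|f\|$ is the supremum norm. The unnormalized Feynman-Kac measures are $\gamma_k=\sum_j\gamma_k^j$, where
$$
\gamma_0^j(f)=\mathbb E\big[f(\mathcal Z_0)1_{\{\theta_0=j\}}\big],\qquad
\gamma_k^j(f)=\mathbb E\big[f(\mathcal Z_k)\,g_{k-1}^j(\mathcal Z_{k-1})\big]\quad(k\ge1).
$$
In particular $\gamma_n(g_n)=\mathbb P(T_n\le T)$.

Fix a point $e_*\in E$. For a finite measure $\mu$, put $\bar\mu=\mu/\mu(1)$ if $\mu(1)>0$, and $\bar\mu=\delta_{e_*}$ otherwise. In both cases $\mu=\mu(1)\bar\mu$. The normalized distributions are $\eta_k=\bar\gamma_k$ and $\eta_k^j=\bar\gamma_k^j$. We write $\operatorname{var}(f,\eta)=\eta(f^2)-\eta(f)^2$.

### 2.2 Feynman-Kac semigroups

Set $Q_k^jf=g_{k-1}^j\mathcal M_kf$ and $Q_k=\sum_jQ_k^j$. These operators do not increase the supremum norm. Since the events $\{T_k\le T\}$ decrease with $k$, the Markov property gives
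$$
\gamma_k^j=\gamma_{k-1}Q_k^j,\qquad \gamma_k=\gamma_{k-1}Q_k. \tag{2.1}
$$
Let $Q_{k,n}=Q_{k+1}\cdots Q_n$, with $Q_{n,n}$ the identity. To a test function $f$ we associate $f_k=Q_{k,n}f$, so that
$$
f_n=f,\qquad Q_kf_k=f_{k-1},\qquad \gamma_0(f_0)=\gamma_n(f),\qquad \|f_k\|\le\|f\|. \tag{2.2}
$$

### 2.3 Interacting particle system approximations

Fix integers $N^j\ge1$, and put $N=\sum_jN^j$ and $N_{\inf}=\min_jN^j$. The algorithm produces weighted empirical measures $\eta_k^N$ as follows, all draws being made independently.

**Initialization.** For each $j$ with $\mathbb P(\theta_0=j)>0$, draw $N^j$ particles from $\eta_0^j$ and give each the weight $\mathbb P(\theta_0=j)/N^j$.

**Selection and mutation** ($k\ge1$). For each $j$ with $\eta_{k-1}^N(g_{k-1}^j)>0$, draw $N^j$ particles from the probability measure proportional to $g_{k-1}^j\,\eta_{k-1}^N$. Move each of them according to $\mathcal M_k$, and give it the weight
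$$
\frac1{N^j}\,\frac{\eta_{k-1}^N(g_{k-1}^j)}{\eta_{k-1}^N(g_{k-1})}.
$$
If there is no such $j$, the system is extinct and $\eta_k^N=0$ from then on. (Remark 3.7 covers the variant with no selection at $k=1$.)

The approximation of $\gamma_k$ is
$$
\gamma_k^N=\eta_k^N\prod_{p<k}\eta_p^N(g_p),
$$
a measure of mass at most $1$. The estimate of $\mathbb P(T_n\le T)$ is $\gamma_n^N(g_n)$. Our measures vanish on extinction, so they already contain the survival indicator $1_{\{N_n>0\}}$ that appears in [10].

The dynamics is simpler in terms of $\gamma_k^N$. Define
$$
\mu_0^j=\gamma_0^j,\qquad \mu_k^j=\gamma_{k-1}^NQ_k^j\quad(k\ge1),\qquad w_k^j=\mu_k^j(1). \tag{2.3}
$$
For $k\ge1$ we have $w_k^j=\gamma_{k-1}^N(g_{k-1}^j)$. Mode $j$ is therefore sampled at step $k$ exactly when $w_k^j>0$. In that case each of its new particles has conditional law $\bar\mu_k^j$ and has weight $w_k^j/N^j$ in $\gamma_k^N$. When $w_k^j=0$, we add $N^j$ fictitious particles of weight zero at $e_*$, which changes no estimate. Every generation now has $N$ particles $\xi_k^{j,i}$, and
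$$
\gamma_k^N=\sum_{j\in\mathbb M}\frac{w_k^j}{N^j}\sum_{i=1}^{N^j}\delta_{\xi_k^{j,i}},\qquad \sum_{j\in\mathbb M}w_k^j\le1. \tag{2.4}
$$

Finally, attach to each particle a mark $V_k^{j,i}$, uniform on $(0,1)$. The marks are independent of each other and of the particle system, and will serve only to break ties. Let $\mathcal F_k$ be generated by the particles and marks of generations $0,\dots,k$, and let $\mathcal F_{-1}$ be trivial. The following holds whether or not the system is extinct.

**(P)** Given $\mathcal F_{k-1}$, the $N$ pairs $(\xi_k^{j,i},V_k^{j,i})$ are independent, with respective laws $\bar\mu_k^j\otimes\mathrm{Unif}(0,1)$.

## 3 Asymptotic behavior

### 3.1 Law of large numbers

Call an array $Y=(Y_k^{j,i})$ *local* if $Y_k^{j,i}=\phi_k^j(\xi_k^{j,i},V_k^{j,i})$, where $\phi_k^j$ is bounded and may also depend, in a jointly measurable way, on the generations before $k$. Local arrays form a vector space, on which we define the linear map
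$$
S(Y)=\sum_{k=0}^n\sum_{j\in\mathbb M}\frac1{N^j}\sum_{i=1}^{N^j}\Big(Y_k^{j,i}-\mathbb E\big[Y_k^{j,i}\mid\mathcal F_{k-1}\big]\Big).
$$
The terms of this sum are centred and pairwise orthogonal. For two terms of the same generation, this follows from (P). For terms of generations $p<k$, it follows by conditioning on $\mathcal F_{k-1}$. Conditional centring does not increase second moments, so
$$
\mathbb E\,S(Y)=0,\qquad
\mathbb E\big[S(Y)^2\big]\le\frac1{N_{\inf}}\sum_{k=0}^n\sum_{j\in\mathbb M}\mathbb E\big[(Y_k^{j,1})^2\big]. \tag{3.1}
$$

**Proposition 3.1** *Let $\|f\|\le1$ and $Y_k^{j,i}=w_k^jf_k(\xi_k^{j,i})$. Then $\gamma_n^N(f)-\gamma_n(f)=S(Y)$. Moreover, for $0\le k\le n$,*
$$
\mathbb E\,\gamma_k^N(f)=\gamma_k(f),\qquad
\mathbb E\big[(\gamma_k^N(f)-\gamma_k(f))^2\big]\le\frac{k+1}{N_{\inf}}. \tag{3.2}
$$

**Proof.** By (2.4) and (P), generation $k$ contributes $\gamma_k^N(f_k)-\sum_j\mu_k^j(f_k)$ to $S(Y)$. By (2.2) and (2.3), the subtracted term is $\gamma_{k-1}^N(f_{k-1})$ for $k\ge1$ and $\gamma_n(f)$ for $k=0$. The sum thus telescopes to $\gamma_n^N(f)-\gamma_n(f)$.

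Since $\sum_j(Y_k^{j,1})^2\le\sum_j(w_k^j)^2\le1$, (3.1) gives (3.2) for $k=n$. For smaller $k$, stop the algorithm at level $k$. ∎

The CLT will use only this proposition. We first record its consequence for the normalized measures, which gives the law of large numbers of [10].

Assume $p:=\gamma_n(1)>0$ and $\|f\|\le1$. Put $\Delta=\eta_n^N(f)-\eta_n(f)$ and $\delta=\sqrt{(n+1)/N_{\inf}}$. The relation $\gamma_n^N=\gamma_n^N(1)\eta_n^N$ holds even on extinction. It gives the following identity, also used in [10]:
$$
p\,\Delta=\big[\gamma_n^N(f)-\gamma_n(f)\big]-\eta_n^N(f)\big[\gamma_n^N(1)-p\big].
$$
By (3.2), $\|\Delta\|_{L^2}\le2\delta/p$. Both brackets are centred, so $p\,\mathbb E\Delta=-\mathbb E[\Delta\,(\gamma_n^N(1)-p)]$. The Cauchy-Schwarz inequality then gives $|\mathbb E\Delta|\le2\delta^2/p^2$. This proves the next statement.

**Theorem 3.2** *If $\gamma_n(1)>0$, then for every $f$ with $\|f\|\le1$,*
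$$
\big|\mathbb E\,\eta_n^N(f)-\eta_n(f)\big|\le\frac{2(n+1)}{\gamma_n(1)^2N_{\inf}},\qquad
\mathbb E\big[(\eta_n^N(f)-\eta_n(f))^2\big]\le\frac{4(n+1)}{\gamma_n(1)^2N_{\inf}}.
$$

This is [10, Theorem 3.5], with explicit constants and no extinction term. The second bound is displayed there with a square root on its left side. That is a misprint: the accompanying text refers to the mean square error, and the bound with the root already fails for an i.i.d. average.

### 3.2 Central limit theorem

The law $\bar\mu_k^j$ of a particle can be singular with respect to $\eta_k^j$, because the simulated excursions start from finitely many points. However, Proposition 3.1 involves a particle only through the real number $f_k(\xi_k^{j,i})$, so it suffices to couple on the real line.

For a distribution function $F$ and $0<u<1$, let $F^{-1}(u)=\inf\{x:F(x)\ge u\}$. Then $F^{-1}(u)\le x$ if and only if $u\le F(x)$. Hence $F^{-1}(U)$ has distribution function $F$ when $U$ is uniform. Also, for two laws on $[-1,1]$,
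$$
\int_0^1|F^{-1}(u)-G^{-1}(u)|\,du=\int_{-1}^1|F(x)-G(x)|\,dx, \tag{3.3}
$$
since both sides equal $\int_0^1\int_{-1}^1|1_{\{u\le F(x)\}}-1_{\{u\le G(x)\}}|\,dx\,du$. We will also use the following standard fact [15].

**Lemma 3.3** *Let $\zeta$ have distribution function $F$, and let $V$ be uniform on $(0,1)$ and independent of $\zeta$. Then*
$$
U=F(\zeta-)+V\big(F(\zeta)-F(\zeta-)\big)
$$
*is uniform on $(0,1)$, and $\zeta=F^{-1}(U)$ almost surely.*

**Proof.** Only the law of $(\zeta,V)$ matters, so we may take $\zeta=F^{-1}(U')$ with $U'$ uniform and independent of $V$. Then $F(\zeta-)\le U'\le F(\zeta)$, so $U=U'$ unless $\zeta$ is one of the countably many atoms of $F$. Given that $\zeta$ equals an atom $x$, both $U$ and $U'$ are uniform on $(F(x-),F(x))$. Thus $(\zeta,U)$ has the law of $(\zeta,U')$. ∎

Fix $f$ with $\|f\|\le1$, and let $Y$ be the array of Proposition 3.1. Consider the distribution functions
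$$
F_k^j(x)=\bar\mu_k^j(f_k\le x),\qquad G_k^j(x)=\eta_k^j(f_k\le x).
$$
The first is $\mathcal F_{k-1}$-measurable and the second is deterministic. Define $U_k^{j,i}$ by the formula of Lemma 3.3, with $\zeta=f_k(\xi_k^{j,i})$, $F=F_k^j$ and $V=V_k^{j,i}$. By (P), the lemma applies conditionally on $\mathcal F_{k-1}$, so that almost surely
$$
Y_k^{j,i}=w_k^j\,(F_k^j)^{-1}(U_k^{j,i}).
$$
We keep the uniform variable and replace the two other random objects by their deterministic counterparts. This defines the local array
$$
\tilde Y_k^{j,i}=\gamma_k^j(1)\,(G_k^j)^{-1}(U_k^{j,i}).
$$

**Proposition 3.4** *The $(n+1)N$ variables $\tilde Y_k^{j,i}$ are independent, and $\tilde Y_k^{j,i}$ has the law of $\gamma_k^j(1)f_k$ under $\eta_k^j$. Furthermore,*
$$
\gamma_n^N(f)-\gamma_n(f)=\sum_{k=0}^n\sum_{j\in\mathbb M}\frac1{N^j}\sum_{i=1}^{N^j}\big(\tilde Y_k^{j,i}-\mathbb E\tilde Y_k^{j,i}\big)+R,
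\qquad
\mathbb E[R^2]\le10M\Big(\frac n{N_{\inf}}\Big)^{3/2}. \tag{3.4}
$$

**Proof.** By (P) and Lemma 3.3, given $\mathcal F_{k-1}$ the vector $U_k=(U_k^{j,i})_{j,i}$ is uniform on $(0,1)^N$. It is therefore independent of $\mathcal F_{k-1}$, and so of $U_0,\dots,U_{k-1}$. This proves the first assertion. It also shows that the sum in (3.4) is $S(\tilde Y)$, whence $R=S(Y-\tilde Y)$.

For $k=0$, the two arrays agree almost surely. Fix $k\ge1$, $j$ and $i$, drop these indices from $Y,\tilde Y,U,F,G,w$, and write $c=\gamma_k^j(1)$. We have
$$
|Y-\tilde Y|\le|w-c|+c\,|F^{-1}(U)-G^{-1}(U)|.
$$
Using (3.3), and then $c|F-G|\le|w-c|+|wF-cG|$, we get
$$
\mathbb E\big[|Y-\tilde Y|\;\big|\;\mathcal F_{k-1}\big]\le3|w-c|+\int_{-1}^1|wF(x)-cG(x)|\,dx.
$$
By (2.1) and (2.3), both $w-c$ and $wF(x)-cG(x)$ have the form
$$
\mu_k^j(h)-\gamma_k^j(h)=(\gamma_{k-1}^N-\gamma_{k-1})(Q_k^jh),
$$
with $h=1$ and $h=1_{\{f_k\le x\}}$ respectively. By (3.2), each has $L^1$ norm at most $\varepsilon=\sqrt{n/N_{\inf}}$. Thus $\mathbb E|Y-\tilde Y|\le5\varepsilon$. Since $|Y-\tilde Y|\le2$, it follows that $\mathbb E[(Y-\tilde Y)^2]\le10\varepsilon$.

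Inequality (3.1), applied to the difference of the two arrays, now gives $\mathbb E[R^2]\le10Mn\varepsilon/N_{\inf}$. ∎

Let $N\to\infty$ with $N^j/N\to\rho_j>0$, and multiply (3.4) by $\sqrt N$. The remainder $\sqrt N R$ tends to zero in $L^2$. What is left is the sum of the $(n+1)M$ independent terms
$$
\sqrt{\frac N{N^j}}\cdot\frac1{\sqrt{N^j}}\sum_{i=1}^{N^j}\big(\tilde Y_k^{j,i}-\mathbb E\tilde Y_k^{j,i}\big).
$$
In each term the summands are bounded and i.i.d., with a law that does not depend on $N$. By the classical CLT, the term converges in law to a centred Gaussian variable with variance $\gamma_k^j(1)^2\operatorname{var}(f_k,\eta_k^j)/\rho_j$. Independence and Slutsky's lemma give the limit of the whole sum, and scaling removes the condition $\|f\|\le1$. This proves the main theorem.

**Theorem 3.5** *Fix $n$ and $M$, and let $N\to\infty$ with $N^j/N\to\rho_j>0$ for every $j\in\mathbb M$. For every bounded measurable $f$, the variable $\sqrt N\,(\gamma_n^N(f)-\gamma_n(f))$ converges in law to a centred Gaussian variable, possibly degenerate, with variance*
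$$
W_n(f)=\sum_{k=0}^n\sum_{j\in\mathbb M}\frac{\gamma_k^j(1)^2}{\rho_j}\operatorname{var}(Q_{k,n}f,\eta_k^j).
$$
*In particular, with the estimate equal to zero on extinction,*
$$
\sqrt N\,\big(\gamma_n^N(g_n)-\mathbb P(T_n\le T)\big)\ \Longrightarrow\ \mathcal N\big(0,W_n(g_n)\big).
$$

**Remark 3.6** The last assertion is [10, Theorem 3.7], without the assumption that every level is reached in every mode with positive probability. When $\gamma_n(1)>0$, put $\omega_{k-1}^j=\gamma_k^j(1)/\gamma_k(1)$. The identity $\gamma_n(1)=\gamma_k(1)\,\eta_k(Q_{k,n}1)$ gives the second expression for the variance found in [10]:
$$
W_n(f)=\gamma_n(1)^2\sum_{k=0}^n\sum_{j\in\mathbb M}\frac{(\omega_{k-1}^j)^2}{\rho_j}\,\frac{\operatorname{var}(f_k,\eta_k^j)}{\eta_k(Q_{k,n}1)^2}.
$$
Because (3.4) is an $L^2$ approximation, it also shows that $N\operatorname{Var}(\gamma_n^N(f))\to W_n(f)$ under the hypotheses of Theorem 3.5.

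**Remark 3.7** The proof and the variance formula in [10] treat generation $1$ like the later ones, as we have done. The description of the initialization in [10], however, moves the initial particles without first selecting among them.

Our argument covers this variant too, for $n\ge1$. Generation $1$ then consists of independent samples from the laws $\eta_1^j$, with weights $\gamma_1^j(1)/N^j$. Discard generation $0$, take $\mathcal F_0$ trivial and set $\mu_1^j=\gamma_1^j$. Then (2.4) and (P) hold for $k\ge1$, and all the proofs apply with sums starting at $k=1$. The bounds remain valid, and the CLT holds with the term $k=0$ removed from $W_n(f)$. That term vanishes when $X_0$ is a function of $\theta_0$.

## 4 Conclusion

For fixed numbers of levels and modes and a bounded test function, the error of the sampling per mode algorithm is that of an ordinary stratified Monte Carlo estimate, up to $O(N_{\inf}^{-3/4})$ in $L^2$. There is one independent stratum for each level and each mode. This accounts for both the Gaussian limit and the form of its variance, and the proof needs only orthogonality, a coupling on the real line and the classical CLT.

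The argument uses deterministic numbers $N^j$ and conditionally i.i.d. draws within each mode. The adaptive allocation suggested in [10], and resampling schemes with dependent draws, are not treated here.
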